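Claude

*Autonomous unpublished manuscript*

*Research Note*

# Short Proofs of Exponential Lower Bounds in Multiagent Contract Negotiation

## Abstract

Dunne (2005) showed that a reallocation of $m$ resources among $n$ agents may need exponentially many individually rational deals, if each deal moves one resource or involves a bounded number of agents. We give short, self-contained proofs of both results, with stronger bounds and with monotone utility functions. For single-resource deals, $n\ge2$ and $m\ge7$, we obtain the lower bound $(39/128)2^m-2$. The original bound, $(77/256)2^m-2$, rests on a theorem of Abbott and Katchalski about induced paths in hypercubes. We build the required path directly, from one path of 38 vertices that is checked by hand. For $n\ge k\ge3$ and $m\ge k-1$, we construct a reallocation that takes one deal among $k$ agents, takes exactly $2^{\lfloor m/(k-1)\rfloor+1}-2$ individually rational deals among at most $k-1$ agents, and cannot be achieved by such deals among at most $k-2$ agents.

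## 1. Introduction

Agents who redistribute indivisible resources may insist that each step be both simple and immediately profitable. Dunne (2005) asked how many steps these two demands can force, in the following model.

**Definition 1** *A* resource allocation setting *consists of agents $A_1,\dots,A_n$, with $n\ge2$, a set $\mathcal R$ of $m$ resources, and a utility function $u_i:2^{\mathcal R}\to\mathbf Q$ for each agent. An* allocation *$P=\langle P_1,\dots,P_n\rangle$ partitions $\mathcal R$ into bundles, which may be empty. Its* welfare *is $\sigma_u(P)=\sum_i u_i(P_i)$. A utility function $u$ is* monotone *if $S\subseteq S'$ implies $u(S)\le u(S')$.*

Dunne's main result has two parts. The first concerns deals that move a single resource. Its proof relies on a twenty-page paper of Abbott and Katchalski (1991), and a further construction, which halves the exponent, is needed for monotone utilities. The second concerns deals among a bounded number of agents. Its proof synchronises $\binom k2$ Hamiltonian cycles and analyses their periods, and the monotone version is only outlined.

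We prove both parts without appeal to any earlier theorem or to a computer. One lemma supplies the monotone utility functions for both.

### 1.1 Preliminary Definitions

We keep Dunne's terminology.

**Definition 2** *A* deal *is a pair $\delta=\langle P,Q\rangle$ of distinct allocations. It* involves *$A_i$ if $P_i\ne Q_i$. The deal is*

a. individually rational *(IR) if $\sigma_u(Q)>\sigma_u(P)$;*

b. *an* $O$-contract *if exactly one resource changes owner;*

c. *an* $M(k)$-contract *if it involves at most $k$ agents.*

Every deal involves at least two agents, so there are no $M(1)$-contracts.

**Definition 3** *For a class $\Phi$ of deals, a* $\Phi$-path *realising $\langle P,Q\rangle$ is a sequence of allocations from $P$ to $Q$ in which each step belongs to $\Phi$. Its* length *is the number of steps. We write $L^{\rm opt}(\delta,\Phi)$ for the least length of a $\Phi$-path realising $\delta$. This is undefined if there is no such path.*

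Let $\Phi_O$ be the class of IR $O$-contracts and $\Phi_k$ the class of IR $M(k)$-contracts. Let $\rho^{\max}(n,m)$ be the largest defined value of $L^{\rm opt}(\delta,\Phi_O)$, over all IR deals in all settings with $n$ agents and $m$ resources. Let $\rho^{\max}_{\rm mono}(n,m)$ be the same maximum over settings with monotone utilities.

The results of Dunne (2005) to be reproved are as follows.

- **D1** (his Theorem 3). For $m\ge7$, $\rho^{\max}(2,m)\ge(77/256)2^m-2$.
- **D2** (his Theorem 4). For $m\ge14$, $\rho^{\max}_{\rm mono}(2,m)\ge(77/128)2^{\lfloor m/2\rfloor}-3$.
- **D3** (his Theorem 6). For $n\ge k\ge3$ and $m\ge\binom k2$, some setting has an IR deal $\delta$ with $L^{\rm opt}(\delta,\Phi_k)=1$, with $L^{\rm opt}(\delta,\Phi_{k-1})\ge2^{\lfloor 2m/(k(k-1))\rfloor}-1$, and with $L^{\rm opt}(\delta,\Phi_{k-2})$ undefined.
- **D4** (his Theorem 7). For $m\ge2\binom k2$, D3 holds with monotone utilities and the exponent $\lfloor m/(k(k-1))\rfloor$.

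Theorem 1, in Section 2, implies D1 and D2. Theorem 3, in Section 3, implies D3 and D4, and its proof needs only Lemma 1. Section 4 identifies the ideas taken from earlier work, and Section 5 concludes.

## 2. Lower Bounds for $O$-contract Paths

### 2.1 Overview

As in Dunne's proofs, we first list allocations so that the structural restriction forbids skipping any of them. We then choose utilities under which rational agents must stay on the list. The second step can be done once for both theorems.

Fix pairwise disjoint, possibly empty, *blocks* $B_1,\dots,B_{n-1}\subseteq\mathcal R$. Call an allocation $P$ *tidy* if $P_i\subseteq B_i$ for every $i<n$. A tidy allocation is determined by its last bundle, since $P_i=B_i\setminus P_n$. The utility function of $A_n$ alone can therefore rank the tidy allocations.

**Lemma 1** *Let $P^{(1)},\dots,P^{(T)}$ be distinct tidy allocations. There are monotone utility functions under which a deal $\langle P^{(j)},Q\rangle$ is IR if and only if $Q=P^{(l)}$ for some $l>j$.*

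*Proof.* Put $h(S)=j$ if $S=P^{(j)}_n$, and $h(S)=0$ for all other sets. Define

$$u_i(S)=T\,|S\cap B_i|\quad(i<n),\qquad u_n(S)=T\,|S|+h(S).$$

These functions are monotone, the last because $0\le h\le T$. A tidy allocation $Q$ has welfare $Tm+h(Q_n)$. Any other allocation has welfare at most $T(m-1)+T$. Hence $\sigma_u(P^{(j)})=Tm+j$, while every allocation off the list has welfare at most $Tm$. □

### 2.2 $O$-contract Paths – Monotone Utility Functions

The hypercube $\mathcal H_m$ has vertex set $\{0,1\}^m$, with two words adjacent when they differ in exactly one coordinate. That coordinate is the *direction* of the edge. We identify words with subsets of $\mathcal R$. A *snake* is an induced path, that is, a path in which only consecutive vertices are adjacent. Let $\lambda(m)$ be the greatest number of edges of a snake in $\mathcal H_m$.

**Theorem 1** *For $n\ge2$ and $m\ge7$,*

$$\rho^{\max}(n,m)\ \ge\ \rho^{\max}_{\rm mono}(n,m)\ \ge\ \lambda(m)\ \ge\ \frac{39}{128}\,2^m-2 .$$

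*For $n=2$ the first two inequalities are equalities.*

*Proof.* The first inequality is immediate, and the last is Theorem 2 below.

For the second, take a longest snake $\alpha_1,\dots,\alpha_T$. Let $P^{(j)}$ give $\alpha_j$ to $A_1$ and everything else to $A_n$. Apply Lemma 1 with $B_1=\mathcal R$ and all other blocks empty. The deal $\langle P^{(1)},P^{(T)}\rangle$ is IR. Since the snake is induced, the only IR $O$-contract from $P^{(j)}$, for $j<T$, leads to $P^{(j+1)}$. Realising the deal therefore takes exactly $T-1=\lambda(m)$ steps.

For $n=2$ and arbitrary utilities, a shortest $\Phi_O$-path is a path in $\mathcal H_m$ along which welfare increases. A chord would be an IR $O$-contract that shortens it. So the path is a snake, and $\rho^{\max}(2,m)\le\lambda(m)$. □

### 2.3 Constructing a Long Snake

**Theorem 2** *For $m\ge7$, $\lambda(m)\ge39\cdot2^{m-7}-2$.*

We view $\mathcal H_m$ as $2^{m-7}$ copies of $\mathcal H_7$, place a short snake in each copy, and join these end to end. Lemma 2 provides the short snakes, with four choices for each endpoint. Lemma 3 chooses the endpoints so that only the intended joins occur.

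**Lemma 2** *There are pairwise disjoint vertex sets $W_0,W_1,G,G'$ in $\mathcal H_7$ with the following properties. Each of $G$ and $G'$ has four vertices, two of which are called* outer. *For all $g\in G$, $g'\in G'$ and $\varepsilon\in\{0,1\}$, there is a snake from $g$ to $g'$ whose other vertices lie in $W_\varepsilon$. It has 38 vertices, plus one for each of $g,g'$ that is outer.*

*Proof.* Since $\mathcal H_2$ is a 4-cycle, we may draw $\mathcal H_7$ as a $4\times4$ array of *cells* $(i,j)$, with indices modulo 4, each cell being a copy of $\mathcal H_3$. Name the vertices of a cell by the digits $0,\dots,7$, read in binary. Two vertices are adjacent if they share a cell and their digits differ in one bit, or if they have the same digit and lie in horizontally or vertically neighbouring cells.

Let $W_0$ be the following path, in which each bracket lists the digits visited in the indicated cell:

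$$\begin{gathered}
[01]_{0,0}\ \ [1]_{0,1}\ \ [1546]_{1,1}\ \ [67]_{1,0}\ \ [7540]_{1,3}\ \ [023]_{1,2}\ \ [3764]_{0,2}\ \ [451]_{3,2}\\
[1326]_{3,3}\ \ [6]_{2,3}\ \ [67]_{2,2}\ \ [7]_{2,1}\ \ [7320]_{3,1}\ \ [0]_{2,1}\ \ [01]_{2,0}.
\end{gathered}$$

It has 38 vertices and passes between cells 14 times.

| | $j=0$ | $j=1$ | $j=2$ | $j=3$ | shared with $(i,j+1)$ | shared with $(i+1,j)$ |
|---|---|---|---|---|---|---|
| $i=0$ | 01 | 1 | 3764 | – | 1, –, –, – | –, 1, 3, – |
| $i=1$ | 67 | 1546 | 023 | 7540 | 6, –, 0, 7 | –, –, –, – |
| $i=2$ | 01 | 7 and 0 | 67 | 6 | 0, 7, 6, – | –, 07, –, 6 |
| $i=3$ | – | 7320 | 451 | 1326 | –, –, 1, – | –, –, 4, – |

Table 1: The digits of $W_0$ in each cell. The last two columns list, for $j=0,1,2,3$, the digits that cell $(i,j)$ shares with a neighbouring cell.

No bit changes twice within a bracket. The only cell visited twice contains the non-adjacent digits 7 and 0. So there is no chord within a cell. Table 1 shows exactly 14 digits shared between neighbouring cells, and these are the 14 passages of the path. Hence $W_0$ is a snake.

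Let $\varphi$ be the automorphism that flips the two high bits of every digit, so that

$$0\leftrightarrow6,\qquad1\leftrightarrow7,\qquad2\leftrightarrow4,\qquad3\leftrightarrow5 .$$

No cell of Table 1 contains both members of one of these pairs. Thus $W_1=\varphi(W_0)$ is disjoint from $W_0$.

Let $G$ and $G'$ consist of the digits $2,3,4,5$ in cells $(0,0)$ and $(2,0)$ respectively. The path $W_0$ uses none of these digits in those two cells or in their neighbours. So each vertex of $G\cup G'$ lies outside $W_0$ and has exactly one neighbour on it: 2 and 4 are adjacent to the 0 of their cell, and 3 and 5 to the 1.

Call $2,4\in G$ and $3,5\in G'$ outer. An outer vertex is adjacent to an end of $W_0$, and can be appended there. A non-outer vertex is adjacent to the vertex next to an end, and can replace that end. There are no edges between $G$ and $G'$, so doing this at both ends gives the required snake for $\varepsilon=0$.

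Finally, $\varphi$ preserves $G$, $G'$ and their outer vertices. This gives the claims about $W_1$. □

Given a colouring of the vertices of a graph, call an edge *monochromatic* if its ends have the same colour.

**Lemma 3** *For every $d\ge0$ there are two colourings $f,f'$ of the vertices of $\mathcal H_d$, each with at most four colours, whose sets $M,M'$ of monochromatic edges are disjoint matchings, and for which $M\cup M'$ forms a Hamiltonian path or cycle.*

*Proof.* Suppose first that $d\ge4$. Consider the reflected Gray cycle on the first four coordinates:

$$\begin{gathered}
0000,\ 1000,\ 1100,\ 0100,\ 0110,\ 1110,\ 1010,\ 0010,\\
0011,\ 1011,\ 1111,\ 0111,\ 0101,\ 1101,\ 1001,\ 0001 .
\end{gathered}$$

Every second edge has direction 1. The remaining eight edges form a perfect matching of $\mathcal H_4$. Writing $*$ for the changing coordinate, group these into four pairs:

$$\{1{*}00,\ 001{*}\},\qquad\{1{*}10,\ 01{*}1\},\qquad\{1{*}11,\ 000{*}\},\qquad\{1{*}01,\ 01{*}0\}.$$

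*The colouring $f$.* Let $c$ take the values $0,1,2,3$ on the vertices of these four pairs respectively. The two edges of each pair disagree in two fixed coordinates, so the eight listed edges are the only monochromatic edges of $c$. Put

$$f(x)=c(x_1x_2x_3x_4)+x_5+\dots+x_d \pmod 4 .$$

Then $M$ consists of the eight listed edges in each copy of $\mathcal H_4$.

*The colouring $f'$.* For $5\le j\le d$, let

$$U_j=\{x:\ x_2\equiv j \!\!\pmod 2,\quad x_3x_4\cdots x_{j-1}=0^{\,j-5}11\}.$$

Suppose $x\in U_i$ and $y\in U_j$ with $i<j$. They differ in coordinate $i-2$. They also differ in coordinate 2 if $j=i+1$, and in coordinate $i-1$ otherwise. So the sets $U_j$ are disjoint, and no edge joins two of them.

Put $\tau(x)=j$ on $U_j$, and $\tau(x)=1$ outside all the $U_j$. Flipping coordinate $\tau(x)$ of $x$ does not change $\tau$, so these flips form a perfect matching $M'$. It is disjoint from $M$, whose edges have directions 2, 3 and 4.

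Let $f'(x)$ record two bits: whether $\tau(x)=1$, and the parity of $\sum_{i\ne\tau(x)}x_i$. Every edge of $M'$ is monochromatic. Conversely, if an edge $xy$ is monochromatic, the first bit forces $\tau(x)=\tau(y)$, and the second then forces its direction to be $\tau(x)$.

*The union is one cycle.* Start with $M$ and all edges of direction 1. These form a Gray cycle in each copy of $\mathcal H_4$. For $j=5,\dots,d$ in turn, replace the direction-1 edges inside $U_j$ by the direction-$j$ edges inside $U_j$. The final result is $M\cup M'$.

Suppose that, before step $j$, each subcube obtained by fixing $x_j,\dots,x_d$ is spanned by one cycle. A subcube obtained by fixing only $x_{j+1},\dots,x_d$ then carries two cycles. It meets $U_j$ in a single square, which has one direction-1 edge on each cycle. Exchanging these edges for the other two sides of the square merges the cycles. By induction, $M\cup M'$ is a Hamiltonian cycle.

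For $d<4$, the first $2^d$ words of the Gray cycle fill a copy of $\mathcal H_d$. Restricting the colourings of $\mathcal H_4$ to it gives a Hamiltonian path. □

*Proof.* (of Theorem 2) Write $\mathcal H_m=\mathcal H_7\times\mathcal H_d$ with $d=m-7$, and take $f,f'$ from Lemma 3. Name the colours of $f$ by the vertices of $G$, giving the outer vertices to the two most frequent colours. Do the same for $f'$ and $G'$.

For $x\in\mathcal H_d$, let $K_x$ be the snake of Lemma 2 from $f(x)$ to $f'(x)$, with $\varepsilon$ the parity of $\sum_i x_i$. Put

$$K=\{(v,x):\ x\in\mathcal H_d,\ v\in K_x\}.$$

Each of $f(x)$ and $f'(x)$ is outer for at least half of all $x$, so $|K|\ge39\cdot2^d$.

An edge of $\mathcal H_m$ between two different layers of $K$ joins $(v,x)$ to $(v,y)$, where $x,y$ are adjacent and $v\in K_x\cap K_y$. Adjacent words have opposite parities, and $W_0,W_1,G,G'$ are disjoint. Such an edge therefore occurs exactly when $v=f(x)=f(y)$ or $v=f'(x)=f'(y)$.

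The graph induced on $K$ is thus obtained from $M\cup M'$ by replacing each vertex $x$ with the path $K_x$, attaching any $M$-edge at one end and any $M'$-edge at the other. It is a single path or cycle. Deleting one vertex if it is a cycle, we obtain a snake with at least $39\cdot2^d-2$ edges. □

## 3. Lower Bounds for $M(k)$-contract Paths

**Theorem 3** *Let $n\ge k\ge3$ and $m\ge k-1$, and put $s=\lfloor m/(k-1)\rfloor$. There is a setting with $n$ agents, $m$ resources and monotone utility functions, and an IR deal $\delta$ in it, such that*

a. $L^{\rm opt}(\delta,\Phi_k)=1$;

b. $L^{\rm opt}(\delta,\Phi_{k-1})=2^{s+1}-2$;

c. $L^{\rm opt}(\delta,\Phi_{k-2})$ *is undefined.*

Since $\binom k2\ge k-1$ and $s\ge\lfloor2m/(k(k-1))\rfloor$, this implies both D3 and D4.

The construction uses two counters that advance alternately. One is stored in the bundle of $A_1$, and the other is stored by each of $A_2,\dots,A_{k-1}$. All these agents trade with $A_n$. Skipping a step changes both counters, and so requires $k$ agents.

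*Proof.* Choose disjoint blocks $B_1,\dots,B_{k-1}$ of size $s$, and let any further blocks be empty. For $i<k$, list the subsets of $B_i$ in any order as $B_i[1],\dots,B_i[2^s]$. Put $T=2^{s+1}-1\ge3$. For $1\le j\le T$, let $P^{(j)}$ be the tidy allocation with

$$P^{(j)}_1=B_1\big[\lceil j/2\rceil\big],\qquad P^{(j)}_i=B_i\big[\lceil (j+1)/2\rceil\big]\quad(2\le i\le k-1),$$

in which $A_n$ holds all remaining resources. For $j<l$, the agents involved in $\langle P^{(j)},P^{(l)}\rangle$ are exactly

- the $k-1$ agents $A_2,\dots,A_{k-1},A_n$, if $l=j+1$ and $j$ is odd;
- the two agents $A_1,A_n$, if $l=j+1$ and $j$ is even;
- the $k$ agents $A_1,\dots,A_{k-1},A_n$, if $l\ge j+2$.

In particular, the allocations are distinct. Take the utilities of Lemma 1, and let $\delta=\langle P^{(1)},P^{(T)}\rangle$. Then $\delta$ is an IR $M(k)$-contract, which gives (a). For $j<T$, the only IR $M(k-1)$-contract from $P^{(j)}$ is the one to $P^{(j+1)}$, which gives (b). Every IR deal from $P^{(1)}$ involves at least $k-1$ agents, which gives (c). □

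**Example 1** *For $n=k=4$ and $m=3$, the list may be taken to be*

$$\langle\emptyset,\emptyset,\emptyset,\{r_1,r_2,r_3\}\rangle,\qquad\langle\emptyset,\{r_2\},\{r_3\},\{r_1\}\rangle,\qquad\langle\{r_1\},\{r_2\},\{r_3\},\emptyset\rangle .$$

*For $k=4$ and $m=18$, the parameters of Dunne's running example, Theorem 3 forces 126 deals, where D3 guarantees 7.*

The same lists serve for two of Dunne's money-free notions of rationality. A deal is *cooperatively rational* if some agent gains and none loses. It is *equitable* if it raises the minimum utility among the agents involved.

**Corollary 1** *If the utilities are not required to be monotone, then Theorem 3 and the lower bound on $\rho^{\max}(n,m)$ in Theorem 1 also hold with "IR" replaced throughout by "cooperatively rational", or by "equitable".*

*Proof.* It suffices to replace Lemma 1. Take $u_n=h$. For $i<n$, let $u_i(S)=T$ if $S\subseteq B_i$, and $u_i(S)=0$ otherwise. A deal that leaves the list lowers some agent's utility from a positive value to 0, so it satisfies neither condition. A deal $\langle P^{(j)},P^{(l)}\rangle$ changes only the utility of $A_n$, who is involved and has minimum utility before and after. It satisfies either condition exactly when $l>j$. □

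## 4. Related Work

The contract types, and the fact that IR $O$-contracts cannot realise every IR deal, go back to Sandholm (1998). From Dunne (2005) we take the connection with snakes, the use of utilities that reward progress along a prescribed list, and the division of resources into blocks that are each traded by two agents. His $M(k)$ construction has a block for every pair of agents. Ours routes all trade through one agent, whose bundle then determines the whole allocation. This removes the Hamiltonian cycles, the period calculation, and the need to exclude allocations assembled from different stages of the path.

Adding a multiple of $|S|$ to obtain monotonicity is a standard device. As we recall, similar terms occur in the hardness proofs of Dunne, Wooldridge and Laurence (2005). Here it answers the question, left open in Section 2.3 of Dunne (2005), of whether monotone utilities can enforce a longest snake under individual rationality.

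Snakes were introduced by Kautz (1958). Evdokimov (1969) proved that they can occupy a constant fraction of the cube. Further constructions were given by Wojciechowski (1989) and by Abbott and Katchalski (1991), who obtained the constant $77/256$. Taylor (2026) proves that $\lambda(m)\ge(17/48)2^m$ for $m\ge21$, using twenty computer-verified paths of about 371,000 vertices each. In that range his constant is better than ours, and it transfers to $\rho^{\max}_{\rm mono}$ by Theorem 1. We claim no record for snakes.

The framework of Section 2.3, in which short snakes in layers of alternating parity are joined at endpoints selected by a colouring, is not new. The closest construction we know is that of Evdokimov (2014), based on Glagolev and Evdokimov (1970), as presented by Taylor (2026). It uses two choices of endpoint at one end and five at the other, and hence twenty compatible paths. Taylor also averages over the assignment of colours to endpoints. Merging two cycles across a square is a familiar step in the construction of Gray codes. We know the papers of Evdokimov, Glagolev, Abbott and Katchalski through abstracts and later accounts, and have not compared their texts with ours.

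Our contribution to this framework is the explicit pair of colourings in Lemma 3 and the path in Lemma 2. With only four choices at each end, every short snake needed comes from one path, by changing its ends and applying one symmetry. The finite verification reduces to Table 1 and four pairs of edges in $\mathcal H_4$.

## 5. Conclusions and Further Work

Both of Dunne's lower bounds for individually rational negotiation follow from Lemma 1, applied once to a snake and once to a pair of alternating counters. For two agents and $O$-contracts, the worst-case length is exactly $\lambda(m)$, with or without monotonicity. Any proof of D1 must therefore establish the existence of long snakes, which Section 2.3 does directly.

The monotone utilities of Lemma 1 depend on one agent's loss being offset by another's gain, so they do not carry over to money-free deals. We have not revisited Dunne's results on Pigou-Dalton deals, or his $\Omega(2^{m/2})$ bounds for cooperatively rational and equitable $O$-contracts with monotone utilities. It would be interesting to determine the true growth rate in the latter cases, and the best possible exponent in Theorem 3(b).
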